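\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\nq}[1]{\|#1\|_Q}
\newcommand{\nt}[1]{\|#1\|_{\mathbb T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lv}{lv}

\begin{document}
\title[Nearly efficient equilibrium with modular pricing]{Nearly efficient competitive equilibrium always exists in large replica auctions with modular pricing schemes}
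\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study competitive equilibria of multi-unit combinatorial auctions in which prices are anonymous, each agent buys at most one item of each of $n$ types, and every item must be sold. Brandenburg, Haase and Tran showed that quadratic prices give such an equilibrium for quadratic valuations, with no guarantee on welfare. We show that in replica auctions one can have existence, near-optimal welfare and a short price formula at once. Take any number of arbitrary valuations with values in $[0,1]$, and multiply both the agents and the supply by any $K\geq \mathrm{poly}(n/\eps)$. Then there is an exact equilibrium that loses at most $\eps$ of welfare per agent, and whose price is a sum of $\mathrm{poly}(n/\eps)$ congruence terms. Polynomial prices of degree $O(\sqrt n\log^{3/2}(n/\eps))$ achieve the same loss. Degree $\Omega(\sqrt n)$ is necessary for small constant $\eps$, and for $\eps<n^{-7}$ it is necessary even when the valuations are quadratic. In particular, quadratic pricing is not asymptotically efficient. For $\eps=0$, every pricing scheme needs descriptions of exponential length.
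\end{abstract}

\maketitle

\section{Introduction}

In a \emph{multi-unit combinatorial auction}, a seller holds several copies of each of $n$ types of indivisible goods, and agents bid on bundles. Our running example is a large version of the Cutlery Auction of \cite{BHT}. There are $K$ forks, $K$ knives and $K$ spoons, and for each pair of utensils there are $K$ agents who would pay one dollar to own that pair. If $K$ is even, a price of fifty cents per item clears the market efficiently. If $K$ is odd, no item prices clear it, however large $K$ is. The obstruction is a congruence, and congruences do not fade as a market grows.

The auctioneer would like three things from a pricing scheme. It should give a \emph{competitive equilibrium} (CE): all items are sold, and each agent gets a bundle that she likes best at a price function common to everyone. The allocation should have high welfare. Finally, the price function should be simple.

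Each known approach gives up one of these goals or restricts the valuations. Linear prices are simple and their equilibria are efficient, but existence requires an integral linear relaxation \cite{BM}, as guaranteed by the Unimodularity Theorem \cite{DK,BK}. In large markets they give approximate equilibria \cite{Starr}, or nearly efficient outcomes in which goods may be left over \cite{MW}. A separate price for every bundle supports an efficient allocation \cite{SS,WW}, but the price list grows with the number of different bundles sold, up to $2^n$. Brandenburg, Haase and Tran \cite{BHT} proved that for \emph{graphical}, that is quadratic, valuations, a CE with a graphical price exists at every supply. For general supply their equilibrium sells a nested family of bundles that does not depend on the valuations, so its welfare can be poor.

We show that the three goals are compatible in the classical model of a large market, the \emph{replica} $K\A$, in which the agents and the supply of an auction $\A$ are both multiplied by $K$. The pricing scheme that achieves this charges for congruences.

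\begin{definition}
A price function $p:\{0,1\}^n\to\RR$ is \emph{modular}, with $T$ terms and modulus $Q$, if
\[
p(x)=\sum_{j=1}^T\lambda_j\,\ind{\inner{w_j,x}\equiv c_j \bmod Q}
\]
for some $w_j\in(\ZZ/Q)^n$, $c_j\in\ZZ/Q$ and $\lambda_j\in\RR$.
\end{definition}

For $Q\geq3$, both $x_i$ and $x_ix_j$ are terms of this kind. Thus a graphical price is a modular price with $\binom{n+1}{2}$ terms. We call an auction \emph{normalized} if each valuation takes its values in an interval of length one. The \emph{loss} of an allocation is its shortfall from the optimal welfare, divided by the number of agents.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\A$ be a normalized auction with $n\geq2$ types of goods, let $0<\eps\leq\frac12$, and let $K\geq(n/\eps)^C$. Then $K\A$ has a competitive equilibrium with loss at most $\eps$ whose price is modular, with at most $(n/\eps)^C$ terms and modulus at most $(n/\eps)^C$.
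\end{theorem}

The valuations are arbitrary and need not be monotone. Neither the size of the price nor the bound on $K$ depends on how many different valuations occur. Market clearing and the agents' optimality are exact.

Two features of the theorem are necessary. First, graphical prices cannot replace modular prices. Even for graphical valuations, their loss need not tend to zero as $K$ grows. In fact the degree that polynomial prices need is $\sqrt n$ up to logarithmic factors (Theorems~\ref{thm:poly} and~\ref{thm:lower}). Second, some loss must be allowed, since exact efficiency can require prices of exponential length in any encoding (Theorem~\ref{thm:exact}). We do not know whether replication is necessary. Theorem~\ref{thm:main} is an existence result, and we do not claim an efficient algorithm.

The idea of pricing arithmetic constraints goes back to Gomory and Baumol \cite{GB}, who priced the cutting planes of an integer program. Day and Lubin \cite{DL} develop it for combinatorial auctions. Their cuts are attached to individual bids, so two agents may pay different amounts for the same goods. Lahaie and Lubin \cite{LL} generate polynomial price terms adaptively. Feldman, Gravin and Lucier \cite{FGL} obtain half of the optimal welfare by bundling, with items possibly unsold. If the seller must also maximize revenue at the announced prices, there are strong barriers to simple prices \cite{NS,RTC}. As in \cite{BHT}, we do not impose that condition. To our knowledge, no earlier result combines exact clearing, near-optimal welfare and anonymous prices of polynomial size for arbitrary valuations, even in replica markets.

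Our proof looks for a price at which the agents' indifferences between bundles generate enough of the integer lattice to round a fractional equilibrium exactly. Any one congruence that obstructs this can be removed by pricing it. However, there are exponentially many congruences, and removing one may create another. We overcome this with a fixed point argument. It rests on a continuous rule that selects only polynomially many congruences at a time (Lemma~\ref{lem:select}).

\medskip
\textbf{Paper organization.} Section~\ref{sec:background} sets up the model and states the geometric criterion for exact rounding. Section~\ref{sec:results} describes the construction and states the results on polynomial prices and exact efficiency. All proofs are in Section~\ref{sec:proofs}.

\medskip
\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and $\Omega=\{0,1\}^n$. Elements of $\Omega$ are \emph{bundles}, and we identify them with subsets of $[n]$. We write $e_i$ for the unit vectors, $|x|=\sum_i x_i$, and $\dist$ for the Hamming distance. Measures are nonnegative, and $\delta_x$ is the unit mass at $x$. For a measure $h$ and a function $f$ on $\Omega$, put $h(f)=\sum_xh(x)f(x)$. The \emph{mass} of $h$ is $h(\Omega)$ and its \emph{supply} is $\sum_xh(x)x$. The symbol $\log$ denotes the binary logarithm. All implied constants are absolute.

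\section{Replica auctions and the geometry of ties}\label{sec:background}

\subsection{The economics setup}

An \emph{auction} $\A$ consists of valuations $v^1,\dots,v^m:\Omega\to\RR$ and a supply $a\in\{0,\dots,m\}^n$. In particular, each agent buys at most one item of each type. Its \emph{replica} $K\A$ has $K$ agents with valuation $v^b$ for each $b\in[m]$, called \emph{group} $b$, and has supply $Ka$. An \emph{allocation} of $K\A$ gives each of the $Km$ agents a bundle, so that the bundles sum to $Ka$. Its \emph{welfare} is the sum of the agents' values for their bundles.

\begin{definition}[Competitive equilibrium]
An allocation and a price $p:\Omega\to\RR$ form a \emph{competitive equilibrium} if the bundle of each agent in group $b$ maximizes $v^b-p$ over $\Omega$, for all $b$. The \emph{loss} of the equilibrium is the maximal welfare of an allocation minus its own welfare, divided by $Km$.
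\end{definition}

This is the equilibrium notion of \cite{BHT}. Adding a constant to a valuation or to the price changes nothing. We may therefore take normalized valuations to have values in $[0,1]$. We may also arrange $p(0)=0$, so that buying nothing is always a free option. As in \cite{BHT}, prices are not required to be monotone or nonnegative.

\begin{example}[The Cutlery Auction with a modular price]
Let $n=m=3$ and $a=(1,1,1)$, with valuations $x_1x_2$, $x_1x_3$ and $x_2x_3$. Let $K$ be odd. The nested allocation of \cite{BHT} gives all three items to $K$ agents and has welfare $K$. Consider instead
\[
p(x)=\tfrac12|x|-\tfrac12\ind{|x|\equiv1\bmod 2}.
\]
Every agent has maximal utility $0$, which she attains at her own pair, at every singleton and at the empty bundle. Give their pairs to $\frac{K+1}2$, $\frac{K-1}2$ and $\frac{K-1}2$ agents of the three groups, and give the last item to another agent. This is a CE with the optimal welfare $\frac{3K-1}{2}$.
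\end{example}

\subsection{Convex geometry setup}

A \emph{fractional allocation} is a tuple $X=(X^1,\dots,X^m)$ of probability measures on $\Omega$ whose \emph{histogram} $h_X=\sum_bX^b$ has supply $a$. The fractional allocations form a polytope $\X$. Put
\[
W(X)=\sum_{b=1}^m X^b(v^b),\qquad W^*=\max_{X\in\X}W(X).
\]
By averaging over each group, every allocation of $K\A$ has welfare at most $KW^*$. A price $p$ \emph{supports} $X$ if every bundle in $\supp X^b$ maximizes $v^b-p$, for all $b$. A \emph{rounding} of $X$ is an allocation of $K\A$ in which each agent of group $b$ gets a bundle in $\supp X^b$. If $p$ supports $X$, then every rounding of $X$ is a CE at $p$.

We will also use the construction from \cite{BHT}. Any $a'\in\{0,\dots,m'\}^n$ is the sum of the $m'$ \emph{nested bundles} $\{i: a'_i\geq l\}$, $l\in[m']$, of which at most $n+1$ are distinct.

\subsection{Competitive equilibrium and congruences}

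A \emph{tie} of $X$ is a triple $(b,x,y)$ with $x\neq y$ in $\supp X^b$. If all ties satisfy $\inner{w,x-y}\equiv0 \bmod Q$, then no choice among tied bundles changes the residue of the total demand, and a rounding may not exist. We now measure how far $X$ is from this situation.

For an integer $z$, let $\nq z$ be its distance to $Q\ZZ$. This satisfies the triangle inequality. Let
\[
\mathcal D=\{-1,0,1\}^n\setminus\{0\},\qquad
\Theta=\{w\in(\ZZ/Q)^n:\ \nq{w_i}\geq Q/20\text{ for at least two }i\}.
\]
For weights $\omega\in[0,1]^{\mathcal D}$ and $w\in\Theta$, put
\[
V_\omega(w)=\sum_{d\in\mathcal D}\omega(d)\,\nq{\inner{w,d}}.
\]
A fractional allocation $X$ defines the weights
\[
\omega_X(d)=\min\Big\{1,\ \sum_{b=1}^m\ \sum_{x-y=d}X^b(x)X^b(y)\Big\},
\]
which depend continuously on $X$. We write $V_X$ for $V_{\omega_X}$.

\begin{proposition}[Exact rounding]\label{prop:round}
Let $\A$ be normalized, $n\geq2$, $D\geq1$, $Q\geq100n^2(D+1)^2$ and $K\geq Q^6$. Suppose that $X\in\X$ satisfies
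\[
\sum_{b=1}^m(|\supp X^b|-1)\leq D\qquad\text{and}\qquad V_X(w)\geq n(D+1)^2\ \text{ for all }w\in\Theta.
\]
Then $X$ has a rounding with welfare at least $KW(X)-Q^5$.
\end{proposition}

\section{Main Results}\label{sec:results}

\subsection{Everything is sold, little is lost}

The equilibrium of Theorem~\ref{thm:main} is built in three steps.
\begin{enumerate}[(1)]
\item For each $w\in\Theta$ we split the bundles into two classes, according to whether $\nq{\inner{w,x}}$ is small or large, and we forbid a thin band between them. We ask that the histogram give a prescribed non-integral mass to one class. Some group must then be divided between the classes, so $V_X(w)$ is large.
\item We choose the prescribed masses so that any polynomial number of these requirements can be met together at a small cost in welfare.
\item We penalize violations of the requirements for a short list of vectors $w$ that nearly minimize $V_X$. The list depends continuously on $X$. At a fixed point, $V_X$ is large on all of $\Theta$, and the Lagrange multipliers give the price.
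\end{enumerate}
The same construction works with polynomials in place of congruences, at the cost of forbidding a few more bundles.

\begin{theorem}\label{thm:poly}
Under the assumptions of Theorem~\ref{thm:main}, the replica $K\A$ also has a competitive equilibrium with loss at most $\eps$ whose price is a polynomial of degree at most $C\sqrt n\,\log^{3/2}(n/\eps)$.
\end{theorem}

\subsection{Low degree cannot see parity}

The degree in Theorem~\ref{thm:poly} cannot be lowered by much.

\begin{theorem}\label{thm:lower}
Let $n\geq16$ be even and $k\leq\frac12\sqrt n-1$.
\begin{enumerate}[(i)]
\item There is a normalized auction $\A$ such that, for every odd $K$, every CE of $K\A$ with a polynomial price of degree at most $k$ has loss at least $1/13$.
\item There is a normalized auction $\A$ with graphical valuations such that, for every odd $K$, every such CE has loss at least $n^{-7}$.
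\end{enumerate}
\end{theorem}

Thus, for $n^{-O(1)}\leq\eps<1/13$, the least degree that guarantees loss $\eps$ in all large replicas is $\sqrt n$ up to a factor $O(\log^{3/2}n)$. For $n^{-O(1)}\leq\eps<n^{-7}$ the same holds within the class of graphical valuations. Taking $n=36$ and $k=2$ gives an auction in exactly the setting of \cite{BHT} for which the loss of the best equilibrium does not tend to zero under replication.

\subsection{Short prices must lose something}

\begin{theorem}\label{thm:exact}
For every even $n\geq4$ there are $2^{2^{n/2-2}}$ normalized auctions, with values in $\frac16\ZZ$, with the following property. For odd $K\geq3$, no single price function gives an equilibrium with loss $0$ in the replicas $K\A$ of two of them.
\end{theorem}

Hence any encoding of price functions needs $2^{\Omega(n)}$ bits for one of these auctions. By contrast, once the allocation and the congruences in Theorem~\ref{thm:main} are fixed, the coefficients $\lambda_j$ only have to solve a system of linear inequalities whose matrix has entries $0,\pm1$. If the values are fractions with $B$-bit numerators and a common $B$-bit denominator, that price can therefore be written with $\mathrm{poly}(n/\eps,B)$ bits.

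\section{Proofs}\label{sec:proofs}

We begin with Proposition~\ref{prop:round} and a lemma on matching moments. We then prove the auxiliary results behind steps (1)--(3), and finally the four theorems.

\subsection{Convex results}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $E$ be the set of differences $x-y$ of ties $(b,x,y)$ with $X^b(x)X^b(y)\geq1/Q$. There are at most $D(D+1)$ ties, so $|E|\leq(D+1)^2$. For each $w\in\Theta$, the bound on $V_X(w)$ gives a tie with
\[
X^b(x)X^b(y)\,\nq{\inner{w,x-y}}\geq n.
\]
Its difference $d$ lies in $E$ and satisfies $\nq{\inner{w,d}}\geq n$.

Write $\nt u$ for the distance from a real number $u$ to $\ZZ$. Suppose that $\theta\in(\RR/\ZZ)^n$ has two coordinates with $\nt{\theta_i}\geq1/16$. Rounding $Q\theta$ to the nearest integer vector gives some $w\in\Theta$, and changes each inner product with $d\in E$ by at most $n/2$. Hence
\begin{equation}\label{eq:two}
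\nt{\inner{\theta,d}}\geq 1/Q\quad\text{for some }d\in E.
\end{equation}

Call an index $i$ \emph{exceptional} if there is a $\theta$ with $\nt{\theta_i}\geq1/8$ and $\nt{\inner{\theta,d}}<1/(2Q)$ for all $d\in E$. There is at most one exceptional index. Indeed, let $\theta$ and $\theta'$ be witnesses for $i\neq j$. By \eqref{eq:two}, both $\nt{\theta_j}$ and $\nt{\theta'_i}$ are less than $1/16$. Then the coordinates $i$ and $j$ of $\theta+\theta'$ are at distance more than $1/16$ from $\ZZ$, and $\theta+\theta'$ contradicts \eqref{eq:two}. Fix $i_0$ such that no other index is exceptional.

We claim that each $e_i$ with $i\neq i_0$ is an integer combination of $E$ with coefficients of absolute value at most $Q^3$. Every frequency of the trigonometric polynomial
\[
\phi(\theta)=\prod_{d\in E}\cos^{2Q^3}(\pi\inner{\theta,d})
\]
is such a combination. It therefore suffices to show that $\phi(\theta)\cos(2\pi\theta_i)$ has positive integral over $(\RR/\ZZ)^n$. Where $\nt{\theta_i}\geq1/8$, we have $\phi\leq\cos^{2Q^3}(\pi/(2Q))\leq e^{-2Q}$, because $i$ is not exceptional. Elsewhere the integrand is nonnegative. On the cube $[-Q^{-3},Q^{-3}]^n$ we have $\phi\geq1-|E|\pi^2n^2Q^{-3}$, and the integrand is at least $1/2$. The integral is thus at least $Q^{-3n}-e^{-2Q}$. This is positive since $n\leq\sqrt Q/10$, which proves the claim.

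View the numbers $KX^b(x)$ as a flow from the $m$ groups to the two sinks $\{x_{i_0}=1\}$ and $\{x_{i_0}=0\}$, with one arc for each pair $(b,x)$. All supplies and demands are integers. By integrality of flows, we can round each number up or down so that every group still has $K$ agents and exactly $Ka_{i_0}$ items of type $i_0$ are sold. At most $2D$ numbers change. So the welfare drops by at most $2D$, and the vector $u$ of supply minus demand has $u_{i_0}=0$ and $|u_i|\leq2D$ for all $i$.

By the claim, $u=\sum_{d\in E}c_d\,d$ with integers $|c_d|\leq2DnQ^3$. For each $d\in E$ fix a tie $(b,x,y)$ that puts $d$ in $E$, and move $c_d$ agents of group $b$ from $y$ to $x$, or $|c_d|$ agents from $x$ to $y$ if $c_d<0$. In total at most $2DnQ^3|E|\leq Q^5/2$ agents move. Each of the bundles involved is held by at least $K/Q-1\geq Q^5-1$ agents of the group in question, so all the moves can be made. The result is a rounding, and the welfare has dropped by at most $2D+Q^5/2\leq Q^5$.
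\end{proof}

The next lemma turns approximate agreement of two measures on halfspaces into exact agreement of moments.

\begin{lemma}\label{lem:moments}
Let $\mathcal G$ be a linear space of functions on $\Omega$ containing the constants. Let $h,\nu$ be measures with $h(\{\varphi>0\})\leq\nu(\{\varphi>0\})+\beta$ for all $\varphi\in\mathcal G$. Then there are measures $h'\leq h$ and $\nu'\leq\nu$ such that $h'(\Omega)\geq h(\Omega)-\beta$ and $h'(\varphi)=\nu'(\varphi)$ for all $\varphi\in\mathcal G$.
\end{lemma}

\begin{proof}
Maximize $h'(\Omega)$ subject to $0\leq h'\leq h$, $0\leq\nu'\leq\nu$ and the moment equations. By linear programming duality, the maximum equals the minimum over $\varphi\in\mathcal G$ of $h((1-\varphi)^+)+\nu(\varphi^+)$. For each $\varphi$ this is at least
\[
\int_0^1\big(h(\{\varphi\leq c\})+\nu(\{\varphi>c\})\big)\,dc\ \geq\ h(\Omega)-\beta.\qedhere
\]
\end{proof}

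\subsection{Auxiliary results}

In this subsection $n\geq2$, $0<\delta\leq\frac12$, and $Q\geq4$ is a power of two. A quantity is \emph{moderate} if it depends only on $n,\delta,Q$ and is at most $(\delta^{-1}n\log Q)^{O(1)}$.

The first lemma is the selection rule. The sampling in the first half of its proof adapts the sparsification of codes by Khanna, Putterman and Sudan \cite{KPS}. The random levels in the second half are in the spirit of the isolation argument of Valiant and Vazirani \cite{VV}.

\begin{lemma}\label{lem:select}
There is a moderate integer $t$ such that for every $\eta\geq1$ there is a continuous map $y:[0,1]^{\mathcal D}\to[0,1]^\Theta$ with the following properties for all $\omega$.
\begin{enumerate}[(i)]
\item At most $t$ coordinates of $y(\omega)$ are nonzero.
\item There is a $w\in\Theta$ with $y_w(\omega)=1$ such that, if $V_\omega(w)\geq\eta$, then $V_\omega\geq\eta/2$ on all of $\Theta$.
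\end{enumerate}
\end{lemma}

\begin{proof}
Put $J=n\log Q+2$, $\Delta=\eta/(2J)$, $\gamma=1/(100J)$ and $U_\omega=\min\{V_\omega,\eta\}$.

\emph{Step 1: a small net.} We construct a family $\mathcal F$ of functions on $\Theta$, with a moderate bound on $\log|\mathcal F|$, such that every $U_\omega$ is uniformly within $\Delta/25$ of a member of $\mathcal F$.

Let $\zeta=\gamma3^{-n}/Q$ and $L=3^n/\zeta$. Form a list with $\lfloor\omega(d)/\zeta\rfloor$ copies of each $d\in\mathcal D$. It has at most $L$ entries. Let $\widetilde V(w)$ be the sum of $\zeta\nq{\inner{w,d}}$ over the list. Then $|V_\omega-\widetilde V|\leq\gamma\leq\gamma\eta$.

Call a sublist \emph{dissociated} if its subset sums are distinct. If it has $s$ entries, then $2^s\leq(2s+1)^n$, so $s\leq4n^2$. Split the list into layers $P_1,P_2,\dots$, where $P_k$ is a maximal dissociated sublist of what remains after the earlier layers are removed. Let $d\in P_k$. By maximality, $d$ is a combination of $P_j$ with coefficients $0,\pm1$ for every $j<k$, and trivially also for $j=k$. We apply the triangle inequality in each of these $k$ layers and add, which gives
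\begin{equation}\label{eq:layers}
k\,\zeta\,\nq{\inner{w,d}}\leq\widetilde V(w)\qquad\text{for all }w\in\Theta.
\end{equation}

Let $A=\lceil3\gamma^{-2}\ln(8Q^n)\rceil$. Keep each entry of $P_k$ independently with probability $\pi_k=\min\{1,A/k\}$. Let $V'(w)$ be the sum of $(\zeta/\pi_k)\nq{\inner{w,d}}$ over the entries kept. Its mean is $\widetilde V(w)$. By \eqref{eq:layers}, each term with $\pi_k<1$ is at most $\widetilde V(w)/A$. By Bernstein's inequality, $|V'(w)-\widetilde V(w)|>\gamma\widetilde V(w)$ has probability at most $2e^{-\gamma^2A/3}\leq Q^{-n}/4$. The expected number of entries kept is at most $4n^2A(1+\ln L)$. By a union bound and Markov's inequality, some outcome keeps at most $8n^2A(1+\ln L)$ entries and has $|V'-\widetilde V|\leq\gamma\widetilde V$ on all of $\Theta$. For this outcome,
\[
|\min\{V',\eta\}-U_\omega|\leq2\gamma\eta=\Delta/25.
\]
The function $V'$ is determined by at most $8n^2A(1+\ln L)$ pairs $(d,k)$ with $d\in\mathcal D$ and $k\leq L$. Let $\mathcal F$ consist of all functions $\min\{V',\eta\}$ of this form. As $A$ and $\log L$ are moderate, $\log|\mathcal F|$ has a moderate bound.

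\emph{Step 2: random levels.} Choose a moderate integer $S\geq\log(2JQ^n|\mathcal F|)$. Give each $w\in\Theta$ an independent level $\lv(w)\in\{0,1,\dots\}$ with $\Pr[\lv(w)\geq j]=2^{-j}$. With probability at least $3/4$, all levels are less than $J$. Fix $F\in\mathcal F$, one of its at most $Q^n$ nonempty sublevel sets $\{F\leq c\}$, and $j<J$. The probability that this set has at least $S$ elements of level $j$ and none of higher level is at most $2^{-S}$. By a union bound we can fix the levels so that all are less than $J$ and
\begin{equation}\label{eq:levels}
\begin{gathered}
\text{every sublevel set of a member of $\mathcal F$ with at least $S$ elements}\\
\text{of the same level contains an element of higher level.}
\end{gathered}
\end{equation}

\emph{Step 3: the map.} Define
\[
\psi_\omega(w)=U_\omega(w)-\Delta\lv(w),\qquad \psi^*_\omega=\min_\Theta\psi_\omega,\qquad
y_w(\omega)=\Big(1-\frac{2(\psi_\omega(w)-\psi^*_\omega)}{\Delta}\Big)^+ .
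\]
This map is continuous. If $w$ minimizes $\psi_\omega$, then $y_w(\omega)=1$, and $U_\omega(w')\geq U_\omega(w)-J\Delta=U_\omega(w)-\eta/2$ for all $w'$. This proves (ii).

Suppose that $S$ elements of some level $j$ have $y_w(\omega)>0$, and let $F\in\mathcal F$ approximate $U_\omega$ as in Step 1. These elements lie in the set $\{F\leq\psi^*_\omega+j\Delta+\Delta/2+\Delta/25\}$. By \eqref{eq:levels}, this set contains some $w'$ of level at least $j+1$. Then
\[
\psi_\omega(w')\leq\psi^*_\omega-\Delta/2+2\Delta/25<\psi^*_\omega,
\]
which is impossible. So (i) holds with $t=JS$.
\end{proof}

From now on $t$ is the integer of Lemma~\ref{lem:select}. For $w\in\Theta$ and an integer $0\leq r<Q$, define the \emph{test}
\[
f_{w,r}(x)=\ind{\nq{\inner{w,x}}>r}.
\]
Let $\mathcal H$ be the family of sets $\{\varphi>0\}\subseteq\Omega$, where $\varphi$ is a linear combination of $1,x_1,\dots,x_n$ and at most $t$ tests. The positivity sets of a linear space of functions have VC dimension at most the dimension of the space. The Sauer--Shelah lemma therefore gives $|\mathcal H|\leq Q^{(n+1)t}(2^n+1)^{n+t+1}$, so $\log|\mathcal H|$ is moderate. Put
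\[
\mu=\frac1{2n^2},\qquad \xi=\sum_{i<j}\big(\delta_{e_i}+\delta_{e_j}-\delta_{e_i+e_j}-\delta_0\big).
\]
The signed measure $\xi$ has mass zero and supply zero.

\begin{lemma}\label{lem:reference}
There are moderate $N$ and $m_0$ with the following property. Let $m\geq m_0$, let $a\in\ZZ^n$ satisfy $1\leq a_i\leq m/2$ for all $i$, and let $h^*$ be a measure with mass $m$ and supply $a$. Then there is a measure $h^0$ with mass $m$ and supply $a$ such that
\begin{enumerate}[(i)]
\item $|\supp h^0|\leq N+3n^2$;
\item $h^0+\mu\xi$ is integer valued;
\item $h^*(H)\leq h^0(H)+3\delta m$ for all $H\in\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lceil\delta^{-2}\ln(2|\mathcal H|)\rceil$ and $m_0=(N+n^2+n+1)/\delta$. Draw $N$ independent bundles from $h^*/m$ and give each the mass $m/N$. By Hoeffding's inequality and a union bound, some outcome $\nu$ satisfies $h^*(H)\leq\nu(H)+\delta m$ for all $H\in\mathcal H$.

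Apply Lemma~\ref{lem:moments} to the space of affine functions. It gives $h'\leq h^*$ and $\nu'\leq\nu$ with equal supply and equal mass, the mass being at least $(1-\delta)m$. Round $\nu'$ down to an integer valued measure $\nu''$. This removes mass at most $N$. The measure $(h^*-h')+(\nu'-\nu'')$ has exactly the mass $m''$ and the supply $a''$ that $\nu''$ lacks. Both are integral, and so $a''\in\{0,\dots,m''\}^n$. Adding nested bundles to $\nu''$, we obtain a multiset of $m$ bundles with sum $a$.

For each $i$, mark one member of this multiset that contains $i$ and $n$ members that do not. This is possible because $a_i\geq1$ and $m-a_i\geq m/2\geq n$. There are $m'\leq n(n+1)$ marked members, and their sum $a'$ satisfies $1\leq a'_i\leq m'-n$. Replace them by the singletons $e_1,\dots,e_n$ and $m'-n$ nested bundles with sum $a'-(1,\dots,1)$. Finally subtract $\mu\xi$, and call the result $h^0$. The last step removes total mass less than one, all of it from the singletons, so $h^0$ is nonnegative.

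Properties (i) and (ii) hold by construction. In passing from $\nu$ to $h^0$ we removed mass at most $\delta m+N+n(n+1)+1\leq2\delta m$. This gives (iii).
\end{proof}

The next lemma is needed only for Theorem~\ref{thm:poly}. It is close to the probabilistic polynomials of Alman and Williams \cite{AW}. We need in addition that the errors are detected by a nonnegative polynomial.

\begin{lemma}\label{lem:digits}
Let $w\in\ZZ^n$, let $\rho\geq1$, and let $\nu$ be a measure on $\Omega$ of mass at most $\rho$. There are a set $Z\subseteq\Omega$ with $\nu(Z)\leq1/2$ and an integer
\[
k=O\Big(\log Q\cdot\sqrt{n\log(\rho\log Q)}\Big)
\]
with the following properties. Some nonnegative polynomial of degree at most $k$ has the zero set $\Omega\setminus Z$ in $\Omega$. Every function of $\inner{w,x}\bmod Q$ agrees on $\Omega\setminus Z$ with a polynomial of degree at most $k$.
\end{lemma}

\begin{proof}
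Let $Q=2^l$ and $w^{(0)}=w$. Given $w^{(j)}$, let $u^{(j)}$ have entry $0$ where $w^{(j)}$ is even, and an independent uniform sign where it is odd. Put $w^{(j+1)}=(w^{(j)}-u^{(j)})/2$. Then $w\equiv\sum_{j<l}2^ju^{(j)}\bmod Q$.

Let $s=\lceil\sqrt{2n\ln(4l\rho)}\rceil$, and let $Z$ be the set of $x$ with $|\inner{u^{(j)},x}|>s$ for some $j<l$. Given the earlier choices, $\inner{u^{(j)},x}$ is a sum of at most $n$ independent signs. So each $x$ lies in $Z$ with probability at most $2le^{-s^2/(2n)}\leq1/(2\rho)$, and some outcome has $\nu(Z)\leq1/2$.

The polynomial $\sum_{j<l}\prod_{c=-s}^{s}(\inner{u^{(j)},x}-c)^2$ has the required zero set and degree at most $4s+2$. Outside $Z$, a function of $\inner{w,x}\bmod Q$ is a function of $l$ linear forms with values in $\{-s,\dots,s\}$. Interpolation on this grid gives a polynomial of degree at most $2sl$.
\end{proof}

We can now carry out steps (1) and (2) of the construction.

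\begin{proposition}\label{prop:penalties}
Let $\A$ be normalized, with $m\geq m_0$ and $1\leq a_i\leq m/2$ for all $i$. Put
\[
\rho=N+3n^2+t/\delta,\qquad g=\lfloor Q/(40n^2\rho)\rfloor.
\]
For each $w\in\Theta$ there are a number $\tau_w$, a function $f_w$ and a nonnegative function $q_w$ on $\Omega$ such that the penalties
\[
P_w(X)=|h_X(f_w)-\tau_w|+h_X(q_w),\qquad X\in\X,
\]
have the following properties.
\begin{enumerate}[(i)]
\item If $P_w(X)=0$, then $V_X(w)\geq\mu g$.
\item For each $I\subseteq\Theta$ with $|I|\leq t$, there is a $Y\in\X$ with $W(Y)\geq W^*-4\delta m$ and $P_w(Y)=0$ for all $w\in I$.
\end{enumerate}
One can take $f_w$ and $q_w$ to be functions of $\inner{w,x}\bmod Q$. Alternatively, one can take them to be polynomials of degree $O(\log Q\cdot\sqrt{n\log(\rho\log Q)})$.
\end{proposition}

\begin{proof}
Let $X^*\in\X$ maximize $W$, let $h^*=h_{X^*}$, and take $h^0$ from Lemma~\ref{lem:reference}. Let $\nu$ be the counting measure on $\supp h^0$ plus $\frac{t}{\delta m}h^*$. Its mass is at most $\rho$. A set of $\nu$-measure at most $1/2$ misses $\supp h^0$ and has $h^*$-measure at most $\delta m/(2t)$.

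Fix $w\in\Theta$ and let $r_0=\lceil Q/20\rceil$. We have
\[
\sum_{r=0}^{r_0-1}f_{w,r}(x)=\min\{\nq{\inner{w,x}},r_0\}.
\]
This function is subadditive and vanishes at $0$. When we integrate it against $\xi$, each pair $i<j$ therefore contributes a nonnegative amount. A pair with $\nq{w_i},\nq{w_j}\geq r_0$ contributes at least $r_0$, and such a pair exists by the definition of $\Theta$. Hence $\sum_{r<r_0}\xi(f_{w,r})\geq r_0$. Each $\xi(f_{w,r})$ is an integer and is at most $n^2$. So at least $Q/(20n^2)$ values of $r$ satisfy
\begin{equation}\label{eq:radius}
1\leq\xi(f_{w,r})\leq n^2.
\end{equation}
Each bundle lies in at most $g$ of the bands $B_r=\{x: r<\nq{\inner{w,x}}\leq r+g\}$. By averaging, some $r=r(w)$ satisfies both \eqref{eq:radius} and $\nu(B_r)\leq20n^2g\rho/Q\leq1/2$. Put $\tau_w=h^0(f_{w,r})$. By Lemma~\ref{lem:reference}(ii), $\tau_w\equiv-\mu\,\xi(f_{w,r})\bmod1$. So $\tau_w$ is at distance at least $\mu$ from $\ZZ$.

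In the modular case, let $f_w=f_{w,r}$ and let $q_w$ be the indicator of $B_r$. In the polynomial case, apply Lemma~\ref{lem:digits} to $w$ and $\nu$. Let $f_w$ be a polynomial that agrees with $f_{w,r}$ outside $Z$. Let $q_w$ be the nonnegative polynomial of that lemma, plus the square of a polynomial that agrees with the indicator of $B_r$ outside $Z$. In both cases the set $G_w=\{x\in\Omega:q_w(x)=0\}$ satisfies
\begin{equation}\label{eq:allowed}
G_w\cap B_r=\emptyset,\qquad f_w=f_{w,r}\text{ on }G_w,\qquad \supp h^0\subseteq G_w,\qquad h^*(\Omega\setminus G_w)\leq\delta m/t.
\end{equation}

(i) Let $P_w(X)=0$. Then all $X^b$ are supported in $G_w$, and the numbers $\alpha_b=X^b(f_{w,r})\in[0,1]$ sum to $\tau_w$. Therefore
\[
\sum_b2\alpha_b(1-\alpha_b)\geq\sum_b\min\{\alpha_b,1-\alpha_b\}\geq\mu.
\]
The left side is the sum of $X^b(x)X^b(y)$ over the ties with $f_{w,r}(x)\neq f_{w,r}(y)$. The two bundles of such a tie lie on opposite sides of $B_r$, so $\nq{\inner{w,x-y}}>g$. As $\mu\leq1$, the weights $\omega_X(d)$ with $\nq{\inner{w,d}}>g$ sum to at least $\mu$. Thus $V_X(w)\geq\mu g$.

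(ii) Let $h$ be the restriction of $h^*$ to $G=\bigcap_{w\in I}G_w$. By \eqref{eq:allowed} it has mass at least $(1-\delta)m$. Let $\mathcal G$ be the span of $1$, the coordinates and the tests $f_{w,r(w)}$ for $w\in I$. By Lemma~\ref{lem:reference}(iii), Lemma~\ref{lem:moments} applies to $h$ and $h^0$ with $\beta=3\delta m$. It gives $h'\leq h$ and $\nu'\leq h^0$ that agree on $\mathcal G$ and have mass at least $(1-4\delta)m$. The measure $h'+(h^0-\nu')$ is supported in $G$ and agrees with $h^0$ on $\mathcal G$.

Define $Y$ as follows. Group $b$ keeps mass $X^{*b}(x)h'(x)/h^*(x)$ on each $x\in\supp h^*$, and its remaining mass is distributed in proportion to $h^0-\nu'$. Then $h_Y=h'+h^0-\nu'$. So $Y\in\X$, and $P_w(Y)=0$ for $w\in I$ by \eqref{eq:allowed}. Mass at most $4\delta m$ has moved, so $W(Y)\geq W^*-4\delta m$.
\end{proof}

For the lower bound we use the argument of Aspnes, Beigel, Furst and Rudich \cite{ABFR}, which we repeat in the one-sided form that we need.

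\begin{lemma}\label{lem:parity}
Let $\E$ and $\Od$ be the two parity classes of $\Omega$, in either order. If a polynomial $\varphi$ of degree at most $k\leq\frac12\sqrt n-1$ is nonnegative on $\E$, then it is negative on at most half of $\Od$.
\end{lemma}

\begin{proof}
Let $A=\{x\in\Od:\varphi(x)<0\}$ and $l=\lfloor(n-k-1)/2\rfloor$. Suppose that $|\Od\setminus A|<\sum_{i\leq l}\binom ni$. Then some nonzero multilinear polynomial $u$ of degree at most $l$ vanishes on $\Od\setminus A$. Every polynomial of degree less than $n$ has the same sum over $\E$ as over $\Od$. Since $\varphi u^2$ is nonnegative on $\E$ and nonpositive on $\Od$, it vanishes on $\Omega$. So $u$ vanishes on all of $\Od$. The same identity for $u^2$ then gives $u=0$, a contradiction. Hence
\[
|A|\leq2^{n-1}-\sum_{i\leq l}\binom ni\leq\frac{k+1}2\binom n{\lfloor n/2\rfloor}\leq\frac{k+1}{\sqrt n}\,2^{n-1}\leq2^{n-2}.\qedhere
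\]
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}]
We assume that all values lie in $[0,1]$. The substitution $x_i\mapsto1-x_i$ replaces $a_i$ by $m-a_i$ and preserves both classes of prices. We may therefore assume that $a_i\leq m/2$ for all $i$. A good with $a_i=0$ can be deleted and later given a prohibitive linear price, which adds one term. If at most one good remains, a linear price sells it to the agents with the highest marginal values, with no loss. So we may assume that $n\geq2$ and $1\leq a_i\leq m/2$ for all $i$.

Put $\delta=\eps/7$, $D=n+2t$ and $\eta=\mu g/2$. We choose a power of two $Q$ such that
\begin{equation}\label{eq:Q}
Q\geq100n^2(D+1)^2,\qquad Q\geq1/\delta,\qquad \eta\geq2n(D+1)^2.
\end{equation}
Since $D$ and $\rho$ are moderate, these conditions hold once $Q$ exceeds a fixed power of $\delta^{-1}n\log Q$. So we can take $Q=(n/\eps)^{O(1)}$, and then all moderate quantities are $(n/\eps)^{O(1)}$. Let $K\geq Q^6$.

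\emph{Few groups.} Suppose that $m<m_0$. Take an optimal vertex $X^*$ of $\X$. It has at most $m+n$ positive entries. Round the numbers $KX^{*b}(x)$ down, and give nested bundles to the remaining agents so that the supply is met. There are at most $m+n$ such agents. This allocation has loss at most $(m+n)/(Km)\leq\eps$, and it uses a set $R$ of at most $m+2n+1$ distinct bundles. Reassign its bundles among the agents so as to maximize welfare. By duality for the assignment problem \cite{SS}, there are prices $\pi(s)$, $s\in R$, at which each agent's bundle is her best choice in $R$. For large $M$ we get a CE at the modular price
\[
p(x)=\sum_{s\in R}(\pi(s)-M)\,\ind{\dist(x,s)\equiv0\bmod Q}.
\]
Here $\dist(x,s)$ is an integral affine function of $x$, and $Q>n$. For a polynomial price, apply Lemma~\ref{lem:digits} to each term, with the counting measure on $R$. Each of the sets $Z$ then misses $R$. Replace each indicator by its polynomial, and add a large multiple of the sum of the nonnegative polynomials. This leaves the price unchanged outside the sets $Z$ and makes it prohibitive on them.

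\emph{Many groups.} Suppose that $m\geq m_0$. Take the penalties $P_w$ from Proposition~\ref{prop:penalties}, in modular or in polynomial form, and the map $y$ from Lemma~\ref{lem:select}. Since $\eta<\mu g$ and $\X$ is compact, Proposition~\ref{prop:penalties}(i) gives a $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
P_w(X)\leq\kappa\ \Longrightarrow\ V_X(w)\geq\eta\qquad\text{for all }w\in\Theta,\ X\in\X.
\end{equation}
Put $M=m/\kappa$. For $I\subseteq\Theta$ with $|I|\leq t$, let $\mathcal P_I$ be the span of $x_1,\dots,x_n$ and of $f_w,q_w$ for $w\in I$. It has dimension at most $D$. In the modular case its members are modular prices with at most $n+tQ$ terms. In the polynomial case they have degree $O(\sqrt n\log^{3/2}(n/\eps))$. It thus suffices to find a CE with loss at most $\eps$ and price in some $\mathcal P_I$.

Call a profile $\tilde v=(\tilde v^1,\dots,\tilde v^m)$ \emph{generic} if, for every such $I$ and every $p\in\mathcal P_I$, the sets $S_b$ of maximizers of $\tilde v^b-p$ satisfy $\sum_b(|S_b|-1)\leq D$. Generic profiles are dense. Indeed, fix nonempty sets $S_b$ with $\sum_b(|S_b|-1)>D$. The profiles in which each $\tilde v^b$ is constant on $S_b$ form a subspace of codimension greater than $D$. Adding a common price from $\mathcal P_I$ still gives a proper subspace. There are finitely many of these subspaces, and they contain all profiles that are not generic.

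Let $\tilde v$ be generic, with values in $[0,1]$ and uniformly within $\delta$ of $v$. Let $\widetilde W$ be its welfare function. To each $X\in\X$ assign the set of maximizers of
\begin{equation}\label{eq:program}
Y\longmapsto\widetilde W(Y)-M\sum_{w\in\Theta}y_w(\omega_X)\,P_w(Y),\qquad Y\in\X.
\end{equation}
The objective is concave in $Y$ and jointly continuous in $(X,Y)$. By Kakutani's theorem, some $X$ maximizes its own objective. Let $I$ be the support of $y(\omega_X)$, so that $|I|\leq t$. Comparing $X$ with the allocation $Y$ of Proposition~\ref{prop:penalties}(ii), we find
\[
\widetilde W(X)-M\sum_{w\in I}y_w(\omega_X)P_w(X)\ \geq\ \widetilde W(Y)\ \geq\ 0.
\]
This has two consequences. First, $W(X)\geq W(Y)-2\delta m\geq W^*-6\delta m$. Second, the element $w$ of Lemma~\ref{lem:select}(ii) has $P_w(X)\leq m/M=\kappa$. By \eqref{eq:kappa} it has $V_X(w)\geq\eta$, and so
\[
V_X\geq\eta/2\geq n(D+1)^2\quad\text{on all of }\Theta.
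\]

With the weights $y_w(\omega_X)$ fixed, \eqref{eq:program} is a linear program. By duality there are multipliers $\ell\in\RR^n$ for the supply equations and $\lambda_w$ for the absolute values with the following property. For
\[
p(x)=\inner{\ell,x}+\sum_{w\in I}\big(\lambda_wf_w(x)+My_w(\omega_X)\,q_w(x)\big),
\]
the tuple $X$ maximizes $\sum_bY^b(\tilde v^b-p)$ over all tuples $Y$ of probability measures. So $p\in\mathcal P_I$ supports $X$ for the profile $\tilde v$. By genericity, $\sum_b(|\supp X^b|-1)\leq D$.

Proposition~\ref{prop:round}, applied to the original valuations, now gives a rounding of $X$ whose loss with respect to $v$ is at most
\[
6\delta+\frac{Q^5}{Km}\leq6\delta+\frac1Q\leq\eps.
\]
This rounding is a CE at $p$ for the profile $\tilde v$.

Finally, let $\tilde v$ tend to $v$ through generic profiles. Along a subsequence, the rounding and the set $I$ are constant. The profiles for which this allocation is a CE at some price in $\mathcal P_I$ form the projection of a polyhedron, and hence a closed set. So $v$ is one of them.
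\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, each group $b$ has a favorite bundle $s^b$, and the supply is $a=e_1+\sum_bs^b$. The total number of items in $K\A$ is $K+K\sum_b|s^b|$. As $K$ is odd, in every allocation some agent receives a bundle whose parity differs from that of her favorite. Consider a CE at a price $p$ of degree at most $k$, and fix such an agent. Let $\E$ be the parity class of her favorite, let $\Od$ be the other class, and let $z\in\Od$ be her bundle. Call a group \emph{served} if at least one of its agents receives her favorite.

(i) Take one group for each $s\in\Omega$, with favorite $s$ and
\[
v^s(x)=\tfrac23\ind{|x|\equiv|s|\bmod2}+\tfrac13\ind{x=s}.
\]
Giving $e_1$ to group $0$ and their favorites to all other groups shows that the optimal welfare is at least $K(2^n-1)$. Our agent likes $z$ at least as much as any $x\in\E$, so $\varphi=p-p(z)-\frac23$ is nonnegative on $\E$. If a group $s\in\Od$ is served, then $1-p(s)\geq\frac23-p(z)$, so $\varphi(s)<0$. By Lemma~\ref{lem:parity}, at least $2^{n-2}$ groups are not served. Their agents have value at most $2/3$. The loss is therefore at least $\frac1{12}-2^{-n}\geq\frac1{13}$.

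(ii) For $c\in\Omega$ let $\Sigma_c=\{x:\dist(x,c)=n/2\}$. This sphere lies in one parity class and has at least $2^n/(n+1)$ elements. Take one group for each pair $(s,c)$ with $s\in\Sigma_c$, so that $4^n/(n+1)\leq m\leq4^n$. Its favorite is $s$, and its valuation is
\[
v^{s,c}(x)=-\dist(x,s)-3n\big(\dist(x,c)-n/2\big)^2.
\]
This is graphical up to an additive constant, and its values lie in $[-n^3,0]$. We normalize at the end. The valuation is at least $-n$ on $\Sigma_c$ and less than $-3n$ on the other parity class. Adding $e_1$ to the favorite of one suitable group shows that the optimal welfare is at least $-Kn^3$.

Let $\beta=1/(4(n+1)^3)$, and suppose that at most $\beta m$ groups are not served. Let $\pi_\E$ and $\pi_\Od$ be the minima of $p$ on the two classes. Call a bundle \emph{expensive} if its price exceeds the minimum on its class by more than $n$. Let $s$ be expensive, let $s'$ be a cheapest bundle in its class, and write $\dist(s,s')=2j$. The number of $c$ with $s,s'\in\Sigma_c$ is
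\[
\binom{2j}{j}\binom{n-2j}{n/2-j}\geq\frac{2^n}{(n+1)^2}.
\]
For each such $c$, the group $(s,c)$ strictly prefers $s'$ to $s$, so it is not served. Hence there are at most $\beta(n+1)^22^n=2^n/(4(n+1))$ expensive bundles.

In particular, our agent's sphere contains a bundle that is not expensive, which would give her utility at least $-2n-\pi_\E$. Her utility from $z$ is less than $-3n-\pi_\Od$. Thus $\pi_\Od+n<\pi_\E$. The polynomial $p-\pi_\E$ is nonnegative on $\E$, and it is negative at every bundle of $\Od$ that is not expensive. These bundles make up more than half of $\Od$, which contradicts Lemma~\ref{lem:parity}.

So more than $\beta m$ groups are not served, and their agents have value at most $-1$. After dividing the valuations by $n^3$, the loss is at least $n^{-3}(\beta-n^3/m)$. For $n\geq16$ we have $\beta\geq1/(5n^3)$ and $n^3/m\leq1/(10n^3)$, so the loss is at least $n^{-7}$.
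\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $n=2l$, and name the goods $1,\dots,l,1',\dots,l'$. Let $\mathcal S$ be the family of the $2^{l-2}$ subsets of $[l]$ that contain $1$ but not $2$. We define one auction for each function $\alpha:\mathcal S\to\{2,3\}$. We describe valuations by \emph{costs}, which are negated values, and omit the normalizing factor $1/6$. A bundle that is not listed for a group costs that group $6$.
\begin{itemize}
\item Group $O$ has cost $0$ for $\emptyset$, cost $\alpha(S)$ for each $S\in\mathcal S$, and cost $5$ for $[l]$.
\item For each $S\in\mathcal S$, group $S$ has cost $0$ for $S$ and cost $5-\alpha(S)$ for $[l]$.
\item For each $i\in[l]$, group $A_i$ has cost $0$ for $\emptyset$ and $\{i,i'\}$, and group $B_i$ has cost $0$ for $\{i'\}$ and $\{i\}$.
\end{itemize}
The supply is $a=\sum_{S\in\mathcal S}S+\sum_{i}(e_i+e_{i'})$. Total cost $5$ is attainable. One agent of $O$ takes $[l]$, and $(K-1)/2$ agents of each $A_i$ and each $B_i$ take the second bundle listed for them. Everyone else takes the first bundle listed.

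Consider the homomorphism $\sigma:\ZZ^n\to(\ZZ/2)^l$ given by $\sigma(x)_i=x_i+x_{i'}$. Within each group, all bundles of cost $0$ have the same image. If everyone took such a bundle, the image of the total would differ from $\sigma(Ka)$ by $(1,\dots,1)$, since $K$ is odd. The agents with positive cost must make up this difference. In an allocation of cost at most $5$ there are at most two of them, and they hold listed bundles. By looking at coordinates $1$ and $2$, we see that there are only two possibilities. Either one agent of $O$ takes $[l]$, or one agent of $O$ takes some $S$ and one agent of that same group $S$ takes $[l]$.

Let $p$ be the price of an equilibrium with loss $0$. In both cases, the choices of the agents with positive cost imply $p([l])\leq p(\emptyset)-5$. As $K\geq3$, some agent of $O$ holds $\emptyset$, and some agent of each group $S$ holds $S$. Their choices imply
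\[
p(\emptyset)-\alpha(S)\ \leq\ p(S)\ \leq\ p([l])+5-\alpha(S)\ \leq\ p(\emptyset)-\alpha(S).
\]
Thus $\alpha(S)=p(\emptyset)-p(S)$ for all $S\in\mathcal S$, and $p$ determines $\alpha$.
\end{proof}

\end{document}
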